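# Clipped Q-Learning: One Recursion Gives Both Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Xu (2026) showed that Q-learning with a clipped backup learns total-variation regularized robust MDPs, and gave regret bounds for Hoeffding and Bernstein bonuses. We give a short, self-contained analysis of both algorithms. It rests on one deterministic recursion for the part of the estimation error that exceeds a threshold. At threshold zero the recursion bounds the regret. At a positive threshold it shows that the empirical variance in the Bernstein bonus is accurate. The argument needs no weighted error sums, no preliminary regret bound, and no variances of the executed policies' value functions. It also sharpens the logarithmic factors reached by the original Bernstein proof. The one remaining logarithm of the value range, in the lower-order term, is shown to be necessary for the original bonus, and a smaller bonus removes it.

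## 1. Introduction

Q-learning (Watkins & Dayan, 1992) moves a table entry toward the target $r+V(s')$ after each transition. Clipped Q-Learning (Liu & Xu, 2026) uses the target

$$r+\min\{V(s'),\lambda\}.$$

This is an unbiased backup for a game in which an adversary may change the dynamics at a price of $\lambda$ per unit of total variation (TV).

Consider $S$ states, $A$ actions, horizon $H$, $K$ episodes and failure probability $p$, and put

$$L=\min\{1+\lambda,H\},\qquad \iota=\log(SAHK/p).$$

The main results of Liu and Xu are two regret bounds. Their Theorem 4.2 gives $O(L\sqrt{H^3SAK\iota})$ for a Hoeffding bonus. Their Theorem 4.3, which takes most of the work, states the bound

$$O\Big(\sqrt{LH^3SAK\iota}+\sqrt{L^3H^6S^3A^3\iota^2}\Big)\tag{1.1}$$

for a Bernstein bonus. Its proof ends with $\iota^2$ and $\iota^4$ under the two roots, in place of $\iota$ and $\iota^2$ (see their (B.40)).

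The Bernstein case is harder because the bonus uses the empirical variance of value estimates that keep changing. One must show that these estimates are accurate on the visits to each state-action pair, and those visits form an unpredictable set of episodes. We bound the excess of the error over $\sqrt L$, summed over *all* episodes. This single bound controls every subset of episodes, and it comes from the recursion that is needed for the regret anyway.

Our contributions are the following.

- We derive the guarantees for both algorithms from one recursion (Lemma B.1). The only outside results used are the robust Bellman equations and three standard concentration inequalities.
- For the Bernstein algorithm of Liu and Xu, unchanged, we prove regret
$$O\Big(\sqrt{LH^3SAK\iota}+\sqrt{L^3H^6S^3A^3}\;\iota\log(2L)\Big).\tag{1.2}$$
The leading term is that of (1.1). Since $\log(2L)\le\iota$, the second term is no larger than the one their proof reaches.
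- The bounds (1.1) and (1.2) differ only by the factor $\log(2L)$. An example shows that this factor cannot be dropped for their bonus, so the literal statement (1.1) needs this correction. Our proof gives (1.1) exactly if one coefficient in the bonus is lowered from $L^{3/2}$ to $L^{5/4}$.

**Notations:** We write $[n]=\{1,\dots,n\}$, $[v]_\lambda=\min\{v,\lambda\}$ and $v_+=\max\{v,0\}$. The relation $\lesssim$ hides an absolute constant. For $y\in\mathbb R^t$ with average $\bar y$, let $\mathrm{sd}(y)=(\frac1t\sum_i(y_i-\bar y)^2)^{1/2}$. This is a seminorm, and $\mathrm{sd}(y)^2\le\frac1t\sum_i y_i^2$. We assume $A\ge2$, since otherwise the regret is zero. In particular, $\iota\ge\log(2H)$.

## 2. Related Work

**Optimistic Q-learning.** The learning rate, the unrolled update and the exchange of summation used below are due to Jin et al. (2018). Their Bernstein analysis, which Liu and Xu adapt, treats subsets of episodes by passing a vector of weights from each step to the next. The closest later analysis we know is that of Zhang, Xue and Zheng (2026), for a different, stage-based algorithm in ordinary MDPs. They also split the estimation error at a threshold that appears only in the analysis. Their argument uses auxiliary value functions, a four-term variance decomposition, a separate lemma for large errors, and a comparison with variances under the executed policies. For their algorithm they obtain a lower-order term linear in $SA$.

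**Gaps and thresholds.** Discarding small errors at every step is the clipping trick of Simchowitz and Jamieson (2019). It was used for model-free algorithms by Zhang, Zhou and Ji (2021) and by Xu, Ma and Du (2021). Yang, Yang and Du (2021) analyze Q-learning through the sum of suboptimality gaps, using weighted error sums. We combine these two ideas using the convex function $(v-\theta)_+$, which passes through the Q-learning average without loss.

**Variance arguments.** Comparing variances through the triangle inequality for standard deviations is familiar from Zanette and Brunskill (2019). Telescoping squared values and then solving a self-bounding inequality appears in Zhang, Ji and Du (2021). Liu and Xu telescope the squared robust values of a fixed policy in their Lemma B.8. We do the same calculation for the optimal value function.

**Regularized robust MDPs.** The framework and its Bellman equations are developed by Yang et al. (2023) and Tang et al. (2025). The clipped form of the TV-regularized backup is due to Tang et al. and was refined by Liu and Xu. We include a direct proof of the case we need.

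## 3. Preliminary

A regularized robust MDP has finite state and action spaces, rewards $r_h(s,a)\in[0,1]$, nominal kernels $P_h^0$, and a regularizer $\lambda\ge0$. The value of a policy $\pi$ is

$$V_h^\pi(s)=\inf_P\mathbb E^{\pi,P}\Big[\sum_{j=h}^H\Big(r_j(s_j,a_j)+\lambda D\big(P_j(\cdot|s_j,a_j)\,\|\,P_j^0(\cdot|s_j,a_j)\big)\Big)\,\Big|\,s_h=s\Big].$$

Here $D(\mu\|\mu^0)=\frac12\|\mu-\mu^0\|_1$. We also allow the *restricted* version of $D$, which equals $+\infty$ unless $\mu\ll\mu^0$. Let $V^\star=\max_\pi V^\pi$.

For deterministic $\pi$, the robust Bellman equations (Yang et al., 2023; Tang et al., 2025) are

$$Q_h^\pi(s,a)=r_h(s,a)+\inf_\mu\big\{\mathbb E_\mu V_{h+1}^\pi+\lambda D(\mu\|P_h^0(\cdot|s,a))\big\},$$

with $V_h^\pi(s)=Q_h^\pi(s,\pi_h(s))$ and $V_{H+1}^\pi=0$. The same equation links $Q_h^\star$ to $V_{h+1}^\star$, and $V_h^\star(s)=\max_aQ_h^\star(s,a)$. Throughout, we make the same assumption as Liu and Xu.

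**Assumption 3.1 (Fail state).** Some state $s_f$ is absorbing under $P^0$ and always gives reward zero. If $D$ is restricted, $s_f$ also lies in the support of every $P_h^0(\cdot|s,a)$.

Write $\mathbb P_hV(s,a)=\mathbb E_{s'\sim P_h^0(\cdot|s,a)}V(s')$.

**Proposition 3.2.** *We have $Q_h^\pi=r_h+\mathbb P_h[V_{h+1}^\pi]_\lambda$ and $Q_h^\star=r_h+\mathbb P_h[V_{h+1}^\star]_\lambda$. All these functions take values in $[0,L]$.*

In episode $k$ the learner receives a state $s_1^k$, which may depend on the past. It then runs a deterministic policy $\pi^k$ in the nominal environment. Its regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1^k).$$

### 3.1. What Controls the Regret?

For a triple $x=(h,s,a)$, define the gap and the variance

$$\Delta(x)=V_h^\star(s)-Q_h^\star(s,a),\qquad\sigma(x)^2=\mathrm{Var}_{s'\sim P_h^0(\cdot|s,a)}V_{h+1}^\star(s').$$

Let $x_h^k=(h,s_h^k,a_h^k)$ be the triple visited at step $h$ of episode $k$. Let $\mathbb E_k$ denote expectation given the earlier episodes and $s_1^k$. Put

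$$G=\sum_{k,h}\Delta(x_h^k),\quad\bar G=\sum_{k,h}\mathbb E_k\Delta(x_h^k),\quad U=\sum_{k,h}\sigma(x_h^k)^2,\quad\bar U=\sum_{k,h}\mathbb E_k\sigma(x_h^k)^2.$$

**Proposition 3.3.** *For any learner, $\mathrm{Regret}(K)\le\bar G$ and $\bar U\le2L(HK+\bar G)$.*

Thus the gaps control both the regret and the total variance, and the functions $V^{\pi^k}$ play no further role in the upper bounds. Both propositions are proved in Appendix A.

## 4. Algorithm Design and Main Results

We state the two algorithms of Liu and Xu together. Let

$$\alpha_t=\frac{H+1}{H+t},\qquad\eta_t=\sqrt{H\iota/t}.$$

> **Algorithm 1: Clipped Q-Learning (Liu & Xu, 2026)**
>
> Initialize every $Q_h(s,a)$ to $L$ (Hoeffding) or $H$ (Bernstein). Maintain $V_h(s)=[\max_aQ_h(s,a)]_L$ and $V_{H+1}=0$. In each episode, for $h=1,\dots,H$:
>
> 1. At the current state $s$, take $a\in\arg\max_{a'}Q_h(s,a')$, breaking ties by a fixed rule. Observe $s'$.
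> 2. Let $t$ be the number of visits to $(h,s,a)$, including this one.
> 3. Set $Q_h(s,a)\leftarrow(1-\alpha_t)Q_h(s,a)+\alpha_t\big(r_h(s,a)+[V_{h+1}(s')]_\lambda+b_t\big)$.

The **Hoeffding bonus** is $b_t=cL\eta_t$.

**Theorem 4.1.** *There is an absolute constant $c$ such that, for every $p\in(0,1)$, the Hoeffding bonus gives $\mathrm{Regret}(K)\lesssim L\sqrt{H^3SAK\iota}$ with probability at least $1-p$.*

For the **Bernstein bonus**, let $W_t$ be the empirical variance $\mathrm{sd}^2$ of the $t$ numbers $V_{h+1}(s')$ seen so far at $(h,s,a)$. Each number is recorded at the time of its visit. Set $\beta_0=0$ and

$$\beta_t=\min\Big\{c_1\Big(\eta_t\sqrt{W_t+L}+\frac Bt\Big),\;c_2L\eta_t\Big\},\qquad b_t=\frac{\beta_t-(1-\alpha_t)\beta_{t-1}}{2\alpha_t}.\tag{4.1}$$

The bonus of Liu and Xu, as defined in their (B.13), has $B=L^{3/2}H^2\sqrt{SA}\,\iota$.

**Theorem 4.2.** *There are absolute constants $c_1,c_2$ such that, for every $p\in(0,1)$ and every $B\ge L^{5/4}H^2\sqrt{SA}\,\iota$, the Bernstein bonus gives*

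$$\mathrm{Regret}(K)\lesssim\sqrt{LH^3SAK\iota}+HSAB\log(2L)$$

*with probability at least $1-p$.*

The original value of $B$ gives (1.2). The smallest permitted value gives (1.1), because $\log(2L)\lesssim L^{1/4}$.

The theorems are proved in Appendices B.1–B.3. The table shows what replaces each part of the original Bernstein proof.

| Task | Liu and Xu (their numbering) | This paper |
|---|---|---|
| Propagate errors | Regret recursion, and a second recursion with weights (Lemma C.3) | One recursion, Lemma B.1 |
| Compare $W_t$ with $\sigma^2$ | Chain of four variances (Lemma B.6) | Triangle inequality for $\mathrm{sd}$ |
| Sum the variances | Second comparison, with $V^{\pi^k}$, total variance law, and a preliminary regret bound (Lemmas B.8, B.9 and (B.34)) | Proposition 3.3 |

### 4.1. Justification of the Factor $\log(2L)$

The next result explains why we prove (1.2) for the original bonus. It is not used in the upper bounds.

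**Proposition 4.3.** *Fix any $c_1,c_2>0$ and $p\in(0,1)$, and use (4.1) with $B=L^{3/2}H^2\sqrt{SA}\,\iota$. There are deterministic instances with unrestricted $D$ and $L\to\infty$, satisfying Assumption 3.1, on which the regret is $\Omega(\log L)$ times the expression in (1.1).*

The construction is in Appendix B.4. It uses gaps at $\log_2L$ different scales, each of which costs a constant multiple of (1.1).

## 5. Conclusions

Adding a threshold to the basic Q-learning recursion lets the same inequality bound the regret and justify the empirical variance. The learning argument uses only that clipping is nondecreasing, is 1-Lipschitz and never increases a value. Like the original analysis, ours is tabular and relies on a fail state. We do not address whether the dependence on $H$ is optimal.

## A. Proof of Results in Section 3

### A.1. Proof of Proposition 3.2

Let $\mu^0=P_h^0(\cdot|s,a)$, and let $V\ge0$ satisfy $V(s_f)=0$. Since $[V]_\lambda$ takes values in $[0,\lambda]$, every distribution $\mu$ satisfies

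$$\mathbb E_\mu V+\lambda D(\mu\|\mu^0)\ge\mathbb E_\mu[V]_\lambda+\lambda D(\mu\|\mu^0)\ge\mathbb E_{\mu^0}[V]_\lambda.$$

Equality holds when $\mu$ is obtained from $\mu^0$ by moving all the mass of $\{V>\lambda\}$ to $s_f$. Assumption 3.1 permits this move under either version of $D$.

Apply this to the robust Bellman equations for $h=H,\dots,1$. At each step the new value function is again nonnegative and vanishes at $s_f$. The resulting equations bound all values at step $h$ by both $1+\lambda$ and $H+1-h$. ∎

### A.2. Proof of Proposition 3.3

Let $\pi=\pi^k$, $a=\pi_h(s)$ and $x=(h,s,a)$. Clipping is 1-Lipschitz and $V^\star\ge V^\pi$, so Proposition 3.2 gives

$$(V_h^\star-V_h^\pi)(s)\le\Delta(x)+\mathbb P_h(V_{h+1}^\star-V_{h+1}^\pi)(s,a).$$

Next, let $m=\mathbb P_hV_{h+1}^\star(s,a)$. Then $V_h^\star(s)-m\le1+\Delta(x)$ and $0\le V_h^\star(s)+m\le2L$. Hence

$$\sigma(x)^2=\mathbb P_h(V_{h+1}^\star)^2(s,a)-m^2\le\mathbb P_h(V_{h+1}^\star)^2(s,a)-V_h^\star(s)^2+2L(1+\Delta(x)).$$

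In both displays, put $s=s_h^k$, apply $\mathbb E_k$ and sum over $h$. The value terms telescope. Summing over $k$ gives the two claims. ∎

## B. Proof of Results in Section 4

### B.1. The Common Recursion

Let $Q_h^k$ and $V_h^k$ be the tables at the start of episode $k$, and define the error

$$\phi_h^k=(V_h^k-V_h^\star)(s_h^k)\le L,\qquad\phi_{H+1}^k=0.$$

For a triple $x=(h,s,a)$, let $k_1<\dots<k_{N(x)}$ be the episodes that visit it. We omit the argument $x$ when it is clear. There are $HSA$ triples, and $\sum_xN(x)=HK$. The weights

$$\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)\qquad(1\le i\le t)$$

have the elementary properties proved in Lemma C.1.

**Concentration.** For each $x$, draw in advance an i.i.d. sequence $s_1',s_2',\dots$ from $P_h^0(\cdot|s,a)$, and use $s_i'$ as the next state on the $i$th visit. This leaves the law of the interaction unchanged (cf. Lattimore & Szepesvári, 2020, Section 4.6). The variables $Y_i=V_{h+1}^\star(s_i')$ are i.i.d. in $[0,L]$ with variance $\sigma^2$. Define

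$$\xi_t=\sum_{i=1}^t\alpha_t^i\big([Y_i]_\lambda-\mathbb E[Y_i]_\lambda\big).$$

There is an absolute constant $C_0$ such that, with probability at least $1-p$, the following hold for all $x$ and all $t\in[K]$:

$$|\xi_t|\le C_0\min\{L\eta_t,\;\sigma\eta_t+L\eta_t^2\},\tag{B.1}$$

$$|\mathrm{sd}(Y_1,\dots,Y_t)-\sigma|\le C_0L\eta_t,\tag{B.2}$$

$$\bar G\le G+C_0LH\sqrt{K\iota},\qquad U\le\bar U+C_0L^2H\sqrt{K\iota}.\tag{B.3}$$

To see this, apply Lemma C.2 with $y=\iota+\log8\le4\iota$.

- Parts (a) and (b) give (B.1). Both $\max_i\alpha_t^i$ and $\sum_i(\alpha_t^i)^2$ are at most $2H/t$, and a 1-Lipschitz map does not increase variance.
- Part (c) gives (B.2).
- Part (a), with one martingale difference per episode, gives (B.3). An episode contributes at most $LH$ to $G$ and at most $L^2H$ to $U$.

The total failure probability is at most $(6HSAK+2)e^{-y}\le p$. The rest of the proof of both theorems is deterministic on this event.

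**Unrolling the update.** For the Bernstein bonus, (4.1) gives $\sum_i\alpha_t^ib_i=\beta_t/2$ by induction on $t$. For the Hoeffding bonus, take this as the definition of $\beta_t$. Put

$$u_0(x)=L,\qquad u_t(x)=\beta_t/2+\xi_t\quad(1\le t\le N(x)).$$

The value $V_{h+1}(s')$ seen on the $i$th visit to $x$ is $Y_i+\phi_{h+1}^{k_i}$. Suppose that $x$ has been visited $t\ge1$ times before episode $k$. Unroll the update, noting that $\alpha_1=1$, and subtract $Q_h^\star(s,a)=r_h(s,a)+\mathbb E[Y_1]_\lambda$. This gives

$$(Q_h^k-Q_h^\star)(s,a)=u_t+\sum_{i=1}^t\alpha_t^i\Big([Y_i+\phi_{h+1}^{k_i}]_\lambda-[Y_i]_\lambda\Big).\tag{B.4}$$

**Lemma B.1.** *For $\varepsilon\ge0$, let $E(\varepsilon)=\sum_x\sum_{t=0}^{N(x)-1}(u_t(x)-\varepsilon)_+$.*

*(a) For every $h$ and every $\varepsilon\ge0$, we have $\sum_k(\phi_h^k-H\varepsilon)_+\le3E(\varepsilon)$.*

*(b) Suppose that, for every $x$ and $1\le t\le N(x)$, we have $u_t(x)\ge0$ whenever $\phi_{h+1}^{k_1},\dots,\phi_{h+1}^{k_t}\ge0$. Then every $\phi_h^k$ is nonnegative, and $G\le3E(0)$.*

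*Proof.* Let $x=x_h^k$ have $t$ visits before episode $k$. Then

$$\phi_h^k+\Delta(x)=V_h^k(s_h^k)-Q_h^\star(s_h^k,a_h^k)\le u_t+\sum_{i=1}^t\alpha_t^i(\phi_{h+1}^{k_i})_+.$$

For $t=0$ this holds because $V_h^k\le L$. For $t\ge1$ it follows from (B.4), since the action is greedy and clipping is nondecreasing and 1-Lipschitz.

Let $\theta_h=(H+1-h)\varepsilon$. Subtract $\theta_h=\varepsilon+\theta_{h+1}$ from both sides, and use $v_+\le\theta_{h+1}+(v-\theta_{h+1})_+$ and $\sum_i\alpha_t^i\le1$. We obtain

$$(\phi_h^k+\Delta(x)-\theta_h)_+\le(u_t-\varepsilon)_++\sum_{i=1}^t\alpha_t^i(\phi_{h+1}^{k_i}-\theta_{h+1})_+.$$

Now sum over $k$. The $i$th visit to a triple appears on the right only at later visits to that triple. Its total weight is at most $\sum_{t\ge i}\alpha_t^i\le\rho:=1+1/H$. Writing $E_h(\varepsilon)$ for the part of $E(\varepsilon)$ that comes from step $h$, we have

$$\boxed{\;\sum_k\big(\phi_h^k+\Delta(x_h^k)-\theta_h\big)_+\le E_h(\varepsilon)+\rho\sum_k\big(\phi_{h+1}^k-\theta_{h+1}\big)_+.\;}\tag{B.5}$$

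For (a), drop $\Delta\ge0$ and iterate up to step $H+1$, using $\rho^H\le3$ and $\theta_h\le H\varepsilon$.

For (b), we first show $V^k\ge V^\star$ by induction on $k$. At an unvisited triple, $Q^k\ge L\ge Q^\star$. At a visited triple, the errors in (B.4) come from earlier episodes and are nonnegative. The hypothesis then gives $u_t\ge0$, so again $Q^k\ge Q^\star$. Since $V^\star\le L$, it follows that $V^k\ge V^\star$.

We may therefore remove the positive parts around the errors in (B.5) when $\varepsilon=0$. Multiply by $\rho^{h-1}\in[1,3]$ and sum over $h$. The errors telescope, leaving $\sum_k\phi_1^k+G\le3E(0)$. ∎

### B.2. Proof of Theorem 4.1

Take $c=C_0$. Lemma C.1(c) gives $C_0L\eta_t\le\beta_t/2\le2C_0L\eta_t$. By (B.1), $0\le u_t\le3C_0L\eta_t$ for $t\ge1$. Lemma B.1(b) and Cauchy–Schwarz now give

$$G\lesssim L\sqrt{H\iota}\sum_x\sqrt{N(x)}\le L\sqrt{H^3SAK\iota}.$$

Finally, $\mathrm{Regret}(K)\le\bar G\le G+C_0LH\sqrt{K\iota}$ by Proposition 3.3 and (B.3). ∎

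### B.3. Proof of Theorem 4.2

Take $c_2=2C_0$. We choose $c_1$ in Step 2, and no constant appearing before that choice depends on it.

**Step 1: errors above $\sqrt L$ have a small total.** By (4.1) and (B.1), $u_t\le c_2L\eta_t$ for $t\ge1$. For any $d,\varepsilon>0$,

$$\sum_{t\ge1}(d/\sqrt t-\varepsilon)_+\le\int_0^{d^2/\varepsilon^2}(d/\sqrt t-\varepsilon)\,dt=d^2/\varepsilon.$$

Apply this with $d=c_2L\sqrt{H\iota}$ and $\varepsilon=\sqrt L/H$. Lemma B.1(a) gives, for every $h$,

$$\sum_k(\phi_h^k-\sqrt L)_+\le3HSA\,(L+d^2/\varepsilon)\lesssim L^{3/2}H^3SA\iota.\tag{B.6}$$

**Step 2: the bonus has the right size.** Fix $x$ and $1\le t\le N(x)$, and suppose that the errors $z_i=\phi_{h+1}^{k_i}$, $i\le t$, are nonnegative. For $0\le v\le L$ we have $v^2\le L+2L(v-\sqrt L)_+$. Hence, by (B.6) and the lower bound on $B$,

$$\eta_t^2\cdot\frac1t\sum_{i=1}^tz_i^2\lesssim L\eta_t^2+\frac{L^{5/2}H^4SA\iota^2}{t^2}\le L\eta_t^2+\frac{B^2}{t^2}.$$

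Let $g(v)=\eta_t\sqrt{v^2+L}+B/t$. This function is $\eta_t$-Lipschitz and is smallest at $v=0$. Since $\sqrt{W_t}=\mathrm{sd}(Y+z)$, the triangle inequality and (B.2) give

$$\big|g(\sqrt{W_t})-g(\sigma)\big|\le\eta_t\,\mathrm{sd}(z)+C_0L\eta_t^2\le C_1g(0)$$

for an absolute constant $C_1$. The last inequality uses the preceding display and $L\eta_t^2\le B/t$. Thus $g(\sqrt{W_t})$ and $g(\sigma)$ are within a factor $1+C_1$ of each other.

Choose $c_1=2C_0(1+C_1)$. Since $\beta_t=\min\{c_1g(\sqrt{W_t}),\,c_2L\eta_t\}$, (B.1) gives

$$|\xi_t|\le C_0\min\{g(\sigma),L\eta_t\}\le\beta_t/2\lesssim\min\{g(\sigma),L\eta_t\}.$$

Consequently,

$$0\le u_t\lesssim\eta_t\sqrt{\sigma^2+L}+\min\{B/t,\,L\eta_t\}.\tag{B.7}$$

This verifies the hypothesis of Lemma B.1(b). All errors are therefore nonnegative, so (B.7) holds for every $x$ and $1\le t\le N(x)$, and $G\le3E(0)$.

**Step 3: summation.** Let $\tau=B^2/(L^2H\iota)$. For $t>L\tau$ we have $B/t\le\sqrt L\,\eta_t$, so the first term of (B.7) absorbs the second. The second term is decreasing in $t$, so its sum over $t\le L\tau$ is at most

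$$\int_0^\tau L\sqrt{H\iota/t}\,dt+\int_\tau^{L\tau}\frac Bt\,dt=B(2+\log L).$$

Also $u_0=L\lesssim B$. Summing over $t$, and then applying Cauchy–Schwarz over $x$, gives

$$G\lesssim\sum_x\Big(\sqrt{H\iota\,N(x)(\sigma(x)^2+L)}+B\log(2L)\Big)\le\sqrt{H^2SA\iota\,(U+LHK)}+HSAB\log(2L).$$

By (B.3), Proposition 3.3 and the inequality $L^2H\sqrt{K\iota}\le LHK+L^3H\iota$,

$$U\lesssim LHK+L\bar G+L^3H\iota.$$

Let $R=\sqrt{LH^3SAK\iota}+HSAB\log(2L)$. The last two displays and (B.3) give

$$\bar G\lesssim R+LH\sqrt{K\iota}+\sqrt{L^3H^3SA}\,\iota+\sqrt{LH^2SA\iota\cdot\bar G}.$$

Since $L\le H$ and $B\ge LH^2\sqrt{SA}\,\iota$, each of $LH\sqrt{K\iota}$, $\sqrt{L^3H^3SA}\,\iota$ and $LH^2SA\iota$ is $\lesssim R$. Thus $\bar G\lesssim R+\sqrt{R\bar G}$, which forces $\bar G\lesssim R$. By Proposition 3.3, $\mathrm{Regret}(K)\lesssim R$. ∎

### B.4. Proof of Proposition 4.3

In this subsection, constants may depend on $c_1$, $c_2$ and $p$.

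**Hard instances.** For a large integer $J$, take

$$H=S=A=\lambda=L=2^J,\qquad K=JH^9.$$

Then $J\le\iota=O(J)$ and $B=H^{9/2}\iota$, and the expression in (1.1) is $O(JH^{15/2})$. Put $\kappa=\min\{1,c_1,c_2\}$ and $\delta_j=\kappa2^{j-4}H^{-3/2}$ for $j\in[J]$.

Label both states and actions by $0,\dots,H-1$. At step 1 in a state $j\in[J]$, action $a$ leads to state $a$. Its reward is $\delta_j$ if $a=0$, and zero otherwise. In all other cases the state stays the same and the reward is zero. State 0 is a fail state, and $V_1^\star(j)=\delta_j$.

Start episode $k$ in state $j(k)$, the largest $j\in[J]$ with $k\le2^{1-j}K$. At least $2^{-j}K$ episodes start in state $j$, so

$$\sum_k\delta_{j(k)}\ge\kappa J^2H^{15/2}/16.\tag{B.8}$$

Let $I$ be the set of episodes whose first action is 0. The regret equals $\sum_{k\notin I}\delta_{j(k)}$.

**Every episode has $\phi_1^k\ge\delta_{j(k)}$.** Fix $k$ and let $j=j(k)$. For $1\le t\le k/H^2$ we have $\iota/t\ge2^{j-1}H^{-7}$. Since $2^{j-1}\le H$, it follows that

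$$\beta_t/2\ge\tfrac\kappa2\min\{B/t,\,L\eta_t\}\ge\kappa2^{j-2}H^{-5/2}=4\delta_j/H.$$

Some state $s$ was occupied at steps $2,\dots,H$ in at most $k/H$ of the earlier episodes. For each $h\ge2$, some action has therefore been taken at $(h,s)$ at most $k/H^2$ times. Up to episode $k$, the table entry of this action is either its initial value $H$, or an average of earlier values $V_{h+1}(s)$ plus at least $4\delta_j/H$. Backward induction on $h$ gives

$$V_h^{k'}(s)\ge4\delta_j(H+1-h)/H\qquad(k'\le k,\ h\ge2).$$

At step 1, action $s$ leads from $j$ to $s$. Hence $V_1^k(j)\ge4\delta_j(H-1)/H\ge2\delta_j$, which proves the claim.

**The episodes in $I$ contribute little.** These episodes visit only the triples $(1,j,0)$ and the triples $(h,0,a)$ with $h\ge2$. There are at most $H^2$ such triples, and no other episode visits them. The summation leading to (B.5) is therefore valid over $I$ alone.

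Transitions are deterministic, so $u_t=\beta_t/2\le c_2L\eta_t$ for $t\ge1$. Iterating (B.5) with $\varepsilon=0$ and applying Cauchy–Schwarz gives

$$\sum_{k\in I}\delta_{j(k)}\le\sum_{k\in I}\phi_1^k=O\big(L\sqrt{H\iota}\,\sqrt{H^2\cdot HK}\big)=O(JH^{15/2}).$$

Subtracting this from (B.8) shows that the regret is $\Omega(J^2H^{15/2})$. Since $J=\log_2L$, the proposition follows. ∎

## C. Auxiliary Lemmas

**Lemma C.1** (Jin et al., 2018, Lemma 4.1). *For all $t,i\ge1$:*

*(a) $\sum_{j\le t}\alpha_t^j=1$ and $\max_{j\le t}\alpha_t^j\le2H/t$.*

*(b) $\sum_{n\ge i}\alpha_n^i\le1+1/H$.*

*(c) $1/\sqrt t\le\sum_{j\le t}\alpha_t^j/\sqrt j\le2/\sqrt t$.*

*Proof.* The sum in (a) is 1 by induction, since $\alpha_1=1$. The ratio $\alpha_t^j/\alpha_t^{j+1}=j/(H+j)$ shows that the weights increase in $j$. Their maximum is thus $\alpha_t\le2H/t$.

For (b), sum the identity $H\alpha_n^i=(H+n)\alpha_n^i-(H+n+1)\alpha_{n+1}^i$ over $n\ge i$. The result is at most $(H+i)\alpha_i=H+1$.

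The lower bound in (c) follows from (a). For the upper bound, the weights increase while $1/\sqrt j$ decreases. Chebyshev's sum inequality then bounds the sum by $\frac1t\sum_{j\le t}j^{-1/2}\le2/\sqrt t$. ∎

**Lemma C.2** (Standard concentration inequalities). *Let $y>0$.*

*(a) (Azuma–Hoeffding; Hoeffding, 1963.) If $X_i$ are martingale differences with $|X_i|\le d_i$ for constants $d_i$, then each of $\pm\sum_iX_i$ exceeds $\sqrt{2y\sum_id_i^2}$ with probability at most $e^{-y}$.*

*(b) (Bernstein; Boucheron et al., 2013, Chapter 2.) If $X_i$ are independent and centered, with $|X_i|\le d$ and $\sum_i\mathrm{Var}X_i\le v$, then $|\sum_iX_i|\le\sqrt{2vy}+\frac23dy$ with probability at least $1-2e^{-y}$.*

*(c) (Maurer & Pontil, 2009, Theorem 10.) If $Y_1,\dots,Y_t$ are i.i.d. in $[0,L]$ with variance $\sigma^2$ and $t\ge2$, then with probability at least $1-2e^{-y}$,*

$$\Big|\sqrt{\tfrac t{t-1}}\,\mathrm{sd}(Y_1,\dots,Y_t)-\sigma\Big|\le L\sqrt{\tfrac{2y}{t-1}}.$$

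Multiplying (c) by $\sqrt{(t-1)/t}$ gives $|\mathrm{sd}(Y_1,\dots,Y_t)-\sigma|\le L\sqrt{2y/t}+L/t$. This is the form used in (B.2), and it holds trivially for $t=1$.
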